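# Optimal and exact multivariate ARMA/CARMA transformation relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal multivariate CARMA process driven by a centred Lévy process of finite variance and sampled with step $h$. For each $r$, a vector ARMA process with $r$-dimensional i.i.d. noise is constructed. It has the least long-run mean square error among all linear schemes driven by $r$ martingale differences per step. The error is computed exactly, and its order and leading constant are found as $h\to0$. If the jumps of the driver span all directions in which it moves, the first $r$ at which the error vanishes is also the least dimension of an i.i.d. noise in any vector ARMA representation in law. Conversely, necessary and sufficient conditions are given for a causal $d$-dimensional vector ARMA process, with centred $d$-dimensional i.i.d. noise of finite variance, to have the law of a sampled CARMA process. If the jumps of the noise span $\mathbb R^d$, only first order autoregressions can qualify. The results are applied to NIG-driven models.

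## I. INTRODUCTION

Vector autoregressive moving average (VARMA) processes are the standard linear models for multivariate time series. Their continuous time counterparts are the Lévy-driven MCARMA processes of Marquardt and Stelzer (2007). Since data are recorded on a grid, work with an MCARMA model requires a rule for passing between the two classes.

Eggen (2022, Theorem 1) obtains such a rule from the Euler scheme, extending a univariate formula of Benth, Šaltytė Benth and Koekebakker (2008). A $d$-dimensional MCARMA$(p,q)$ process with an $m$-dimensional driver is turned into a VARMA process whose noise consists of the $m$ Lévy increments. This noise is i.i.d., which matters when non-Gaussian laws are fitted or simulated. The relation is only approximate. The accompanying error bound, stated for general jump diffusions, is of order $h^{1/2}$ plus a small-jump term.

Two kinds of exact relation are known. The sampled process is a weak VARMA process, with $d$-dimensional noise that is only guaranteed to be uncorrelated; see Chambers and Thornton (2012), Schlemm and Stelzer (2012) and Fasen-Hartmann and Scholz (2021). It also satisfies a state recursion with i.i.d. noise of dimension $pd$ (Schlemm and Stelzer, 2012, Lemma 5.2). These results do not say how much accuracy a given number of i.i.d. noise channels can provide, or how many channels exactness requires.

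The reverse passage is the embedding problem. It has been studied for covariances and Gaussian laws by, among others, Chan and Tong (1987), Brockwell and Brockwell (1999), Huzii (2007), Georgiou and Lindquist (2018) and Brockwell and Lindner (2019). For non-Gaussian laws, the closest results known to us concern first order equations (Wolfe, 1982; Sato and Yamazato, 1984).

The aim of this paper is to find the best relation with i.i.d. noise and to decide when it can be reversed. For centred drivers of finite variance we prove the following.

1. For every noise dimension $r$ there is an explicit stable VARMA relation that is optimal among all linear schemes driven by $r$ martingale differences per step. This class contains the Euler relation. For small $h$ the orders are $(p,p-1)$, and the error is either zero or asymptotic to $ch^\kappa$, with $c$ and $\kappa$ explicit (Theorems 1 and 2). For a nondegenerate MCAR$(p)$ process, $\kappa=\lfloor r/d\rfloor$ when $r<pd$.
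2. If the jumps span all directions in which the driver moves, the noise dimension of the exact relation cannot be lowered. This holds even if only equality in law is required and arbitrary VARMA orders are allowed (Theorem 3).
3. The causal VARMA processes with $d$-dimensional i.i.d. noise that have the law of a sampled MCARMA process are characterized (Theorem 4). Their jumps must propagate by a first order recursion.

Theorem 1 uses principal components of two Gramians, an idea familiar from model reduction (Moore, 1981). Its lower bound is in the spirit of Clark and Cameron (1980). Theorem 2 builds on the small-time scaling of controllability Gramians (Seidman, 1988); see Foster, Lyons and Oberhauser (2020) for a related use of orthogonal polynomials. Theorem 3 uses the finite difference method behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

Section II introduces the models, Section III contains the results, and Section IV treats the NIG-driven MCAR process. The longer proofs are in the appendices.

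**Notation.** The backshift is $(Sy)_n=y_{n-1}$, and $V_{\mathbb C}$ is the complexification of a real space $V$. All Lévy processes are two-sided and centred, with finite variance. The driver $L$ takes values in $\mathbb R^m$ and has covariance matrix $\Sigma_L$ and Lévy measure $\nu_L$. We say that $L$ has *full jump span* if
$$\operatorname{span}\operatorname{supp}\nu_L=\operatorname{range}\Sigma_L .$$
This holds whenever $L$ has no Gaussian part, and for every non-Gaussian $L$ when $m=1$.

## II. MULTIVARIATE ARMA AND CARMA MODELS

This section defines the two model classes and the quantities that enter the transformation relation.

### A. Model representations

A VARMA process with $r$ noise channels is a stationary solution of
$$\Phi(S)x=\Theta(S)\varepsilon. \tag{1}$$
Here $\Phi$ and $\Theta$ are real matrix polynomials of sizes $d\times d$ and $d\times r$, $\det\Phi\not\equiv0$, and $\varepsilon$ is an i.i.d. sequence in $\mathbb R^r$.

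An MCARMA process is $Y=CX$, where $X$ is the stationary solution of $dX(t)=AX(t)\,dt+\beta\,dL(t)$ and
$$A=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\-A_p&\cdots&-A_2&-A_1\end{bmatrix},\qquad C=(I,0,\dots,0),\qquad\beta\in\mathbb R^{pd\times m}.$$
The eigenvalues of $A$ are assumed to have negative real parts. The matrix $\beta$ encodes the moving average polynomial and is arbitrary. Thus
$$Y(t)=\int_{-\infty}^tg(t-s)\,dL(s),\qquad g(t)=Ce^{At}\beta ,$$
where $g$ is regarded as an analytic function on all of $\mathbb R$.

Every real matrix exponential polynomial $g$ that tends to zero at $+\infty$ is such a kernel. Indeed, it is annihilated by $a(d/dt)$ for a real polynomial $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ with zeros in the open left half plane. Take $A_j=a_jI$, and let $\beta$ have the blocks $g(0),\dots,g^{(p-1)}(0)$. In particular, a sum of independent MCARMA processes is an MCARMA process.

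We also use the matrix Fejér–Riesz theorem (Hannan, 1970, Chapter II). Suppose that $N(z)=\sum_{|j|\le q}N_jz^j$ has real $d\times d$ coefficients with $N_{-j}=N_j^T$ and is nonnegative definite on $|z|=1$. Then $N(z)=\Theta(z)\Theta(1/z)^T$ for a real $d\times d$ polynomial $\Theta$ of degree at most $q$.

### B. The sampled model structure

Fix $h>0$, and put $F=e^{Ah}$ and $Y^h(n)=Y(nh)$. Then
$$Y^h(n)=\sum_{k\ge0}CF^k\xi(n-k),\qquad \xi(n)=\int_{(n-1)h}^{nh}e^{A(nh-s)}\beta\,dL(s), \tag{2}$$
and the $\xi(n)$ are i.i.d. With $B=\beta\Sigma_L^{1/2}$, define
$$Q_h=\operatorname{Cov}\xi(n)=\int_0^he^{As}BB^Te^{A^Ts}ds,\qquad W_h=\sum_{k\ge0}(CF^k)^TCF^k .$$

Let $\mathcal R_j$ be the column space of $(B,AB,\dots,A^{j-1}B)$, with $\mathcal R_0=\{0\}$, and put $r_j=\dim\mathcal R_j$. These spaces increase to $\mathcal R=\operatorname{range}Q_h$, whose dimension is denoted by $r_*$. The part reached by jumps is
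$$\mathcal R^J=\operatorname{span}\{A^k\beta u:\ k\ge0,\ u\in\operatorname{supp}\nu_L\}\subset\mathcal R .$$
For $w\in\mathbb R^{pd}$, let $o(w)$ be the two-sided sequence with entries $CF^kw$ for $k\ge0$ and $0$ for $k<0$. Set
$$r(h)=\dim o(\mathcal R),\qquad r^J(h)=\dim o(\mathcal R^J).$$
Since $\ker o=\ker W_h$, the number $r(h)$ is the rank of $W_h^{1/2}Q_hW_h^{1/2}$. Full jump span gives $r^J(h)=r(h)$.

The sequence $Y^h$ is infinitely divisible. Let $M_Y$ be the image of counting measure $\times$ Lebesgue measure $\times\ \nu_L$ on $\mathbb Z\times[0,h]\times\mathbb R^m$ under
$$(j,s,u)\mapsto S^jo(e^{As}\beta u). \tag{3}$$
The Lévy measure of a linear function of finitely many $Y^h(n)$ is the corresponding image of $M_Y$, with the origin removed (Rajput and Rosiński, 1989).

### C. The autoregressive polynomial

Let $O_h$ have the block rows $C,CF,\dots,CF^{p-1}$. Call $h$ *regular* if $O_h$ is invertible, in which case $r(h)=r_*$. For regular $h$, define
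$$(\Phi_p,\dots,\Phi_1)=CF^pO_h^{-1},\qquad\Phi_h(z)=I-\sum_{i=1}^p\Phi_iz^i,$$
$$D_h(z)=\sum_{j=0}^{p-1}\Big(CF^j-\sum_{i=1}^j\Phi_iCF^{j-i}\Big)z^j .$$
For other $h$, put $\Phi_h(z)=\det(I-zF)\,I$ and $D_h(z)=C\operatorname{adj}(I-zF)$. The following elimination of the state is standard.

**Lemma 1.** *All small $h$ are regular, and the non-regular $h$ form a discrete set. For every $h$, we have $\Phi_h(z)C(I-zF)^{-1}=D_h(z)$, and $\det\Phi_h$ has no zeros in $|z|\le1$.*

*Proof.* Row operations replace the block rows of $O_h$ by $C(F-I)^j=h^j(CA^j+O(h))$ for $0\le j<p$. The rows $CA^j$ form the identity matrix. Hence the entire function $\det O_h$ equals $h^{dp(p-1)/2}(1+O(h))$, which proves the first claim.

For regular $h$ and $j\ge p$, the coefficient of $z^j$ in $\Phi_h(z)C(I-zF)^{-1}$ is $(CF^p-\sum_i\Phi_iCF^{p-i})F^{j-p}=0$. Moreover, $O_hFO_h^{-1}$ is the block companion matrix of $\Phi_h$, so $\det\Phi_h(z)=\det(I-zF)$. The non-regular case is immediate. ∎

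## III. THE TRANSFORMATION RELATION

We first construct the optimal relation and find its convergence rate. We then consider equality in law, in both directions.

### A. From the sampled state equation to the optimal relation

Let $\lambda_1\ge\dots\ge\lambda_{pd}\ge0$ be the eigenvalues of $W_h^{1/2}Q_hW_h^{1/2}$, with orthonormal eigenvectors $u_i$. For $1\le r\le r(h)$, define a noise vector, a $pd\times r$ matrix and a process by
$$\varepsilon_r(n)=\big(\lambda_i^{-1/2}u_i^TW_h^{1/2}\xi(n)\big)_{i\le r},\qquad K_r=\big(\lambda_i^{-1/2}Q_hW_h^{1/2}u_i\big)_{i\le r},$$
$$x_r(n)=\sum_{k\ge0}CF^kK_r\,\varepsilon_r(n-k).$$

To describe the competing schemes, let $(\mathcal G_j)_{j\ge0}$ be any filtration such that the path of $L$ up to time $jh$ is $\mathcal G_j$-measurable and its later increments are independent of $\mathcal G_j$. An *$r$-channel scheme* is a sequence
$$\tilde x(n)=\zeta(n)+\sum_{j=1}^n\Psi_{n,j}\,\tilde\varepsilon(j),\qquad n\ge1 .$$
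Here the $\zeta(n)$ are square integrable and $\mathcal G_0$-measurable, and the $\Psi_{n,j}$ are arbitrary deterministic $d\times r$ matrices. The $\tilde\varepsilon(j)$ are square integrable martingale differences in $\mathbb R^r$ for this filtration.

This class contains causal VARMA models of every order whose noise is any centred square integrable function, linear or not, of the increments of $L$ within the current step. The relation of Eggen (2022) is the $m$-channel scheme with $\Psi_{n,j}=C(I+hA)^{n-j}\beta$ and $\tilde\varepsilon(j)=L(jh)-L((j-1)h)$.

**Theorem 1.** *Let $h>0$ and $1\le r\le r(h)$, and put $e_r(h)^2=\sum_{i>r}\lambda_i$.*

*(i) The sequence $\varepsilon_r$ is i.i.d. with identity covariance, and $x_r$ is the causal stationary solution of*
$$\Phi_h(S)\,x_r=D_h(S)K_r\,\varepsilon_r. \tag{4}$$
*The orders are at most $(p,p-1)$ for regular $h$, and at most $(pd,pd-1)$ otherwise.*

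*(ii) For every $n$, $E|Y^h(n)-x_r(n)|^2=e_r(h)^2$. At every lag, the autocovariance matrices of $Y^h$ and $x_r$ differ by at most $e_r(h)^2$ in operator norm. In particular, $x_{r(h)}=Y^h$ almost surely.*

*(iii) Every $r$-channel scheme satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^NE|Y^h(n)-\tilde x(n)|^2\ \ge\ e_r(h)^2 .$$

*Proof.* See Appendix A. ∎

The autoregressive part of (4) does not depend on $r$ and has no discretization error. Suppose that $h$ is regular and that the eigenvalues of $A$ satisfy $|\operatorname{Im}\lambda|<\pi/h$, the usual condition against aliasing (cf. Phillips, 1973). Let $h\tilde A$ be the principal logarithm of the companion matrix of $\Phi_h$. Then $\tilde A=O_hAO_h^{-1}$, and $CO_h=C$ gives $C\tilde A^j=CA^jO_h^{-1}$. The MCARMA coefficients are therefore recovered exactly:
$$(-A_p,\dots,-A_1)=C\tilde A^p\begin{bmatrix}C\\ \vdots\\ C\tilde A^{p-1}\end{bmatrix}^{-1}.$$

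### B. Sharp convergence rates

The matrix $W=\int_0^\infty e^{A^Tt}C^TCe^{At}dt$ is positive definite, because the rows $CA^j$, $j<p$, form the identity. Equip $\mathbb R^{pd}$ with the inner product given by $W$. Let $\mathcal H_j$ be the orthogonal complement of $\mathcal R_j$ in $\mathcal R_{j+1}$, let $P_j$ be the orthogonal projection onto $\mathcal H_j$, and put $G_j=P_jA^jB$. The matrix $G_j$ maps $\mathbb R^m$ onto $\mathcal H_j$. Hence $G_j^TWG_j$ has exactly $r_{j+1}-r_j$ positive eigenvalues $\mu_{j,1}\ge\mu_{j,2}\ge\cdots$.

**Theorem 2.** *Let $1\le r<r_*$, and let $\kappa$ be determined by $r_\kappa\le r<r_{\kappa+1}$. Then*
$$\lim_{h\to0}\frac{e_r(h)^2}{h^{2\kappa}}=\frac{(\kappa!)^2}{(2\kappa)!\,(2\kappa+1)!}\sum_{i=r-r_\kappa+1}^{r_{\kappa+1}-r_\kappa}\mu_{\kappa,i}\ >0 .$$
*For every fixed $T$, moreover, $E\max_{0\le n\le T/h}|Y^h(n)-x_r(n)|^2=O(h^{2\kappa})$.*

*Proof.* Put $\hat Q=Q_h/h$. The $\lambda_i$ are the eigenvalues of $\hat Q^{1/2}(hW_h)\hat Q^{1/2}$, and the Riemann sums $hW_h$ converge to $W>0$. By the min-max principle, replacing $hW_h$ by $W$ changes each positive eigenvalue by a factor tending to one. Choose coordinates in which $W=I$ and the $\mathcal H_j$ are coordinate blocks. It remains to study $\hat Q$ on $\mathcal R=\bigoplus_j\mathcal H_j$.

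Since $P_jA^iB=0$ for $i<j$, we have
$$P_je^{Ahs}B=h^j\big(s^jG_j/j!+O(h)\big)$$
uniformly for $s\in[0,1]$. Thus $\hat Q=Z_h\Xi_hZ_h$, where $Z_h$ multiplies $\mathcal H_j$ by $h^j$ and $\Xi_h$ converges to the matrix $\Xi$ defined by
$$w^T\Xi w=\int_0^1\Big|\sum_j\frac{s^j}{j!}G_j^Tw_j\Big|^2ds,\qquad w_j\in\mathcal H_j .$$
Each $G_j^T$ is injective on $\mathcal H_j$, so $\Xi>0$.

Factor $\Xi_h=T_h\Delta_hT_h^T$, with $T_h$ block lower triangular with identity diagonal and $\Delta_h$ block diagonal. Both factors converge. Let $\Delta_j$ be the limit of the $j$th block of $\Delta_h$. The $(i,j)$ block of $Z_hT_hZ_h^{-1}$ is $O(h^{i-j})$ for $i>j$, so this matrix tends to $I$. A congruence by a matrix tending to $I$ changes each eigenvalue by a factor tending to one, again by min-max. The eigenvalues of $\hat Q$ on $\mathcal R$ are therefore asymptotic to those of $\bigoplus_jh^{2j}\Delta_j$.

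As a Schur complement, $\Delta_j$ satisfies
$$w_j^T\Delta_jw_j=\min_{w_0,\dots,w_{j-1}}\int_0^1\Big|\sum_{i\le j}\frac{s^i}{i!}G_i^Tw_i\Big|^2ds .$$
If $A^iBv\in\mathcal R_i$, then $A^{i+1}Bv\in\mathcal R_{i+1}$. Hence $\ker G_i\subset\ker G_{i+1}$, and $\operatorname{range}G_j^T\subset\operatorname{range}G_i^T$ for $i<j$. It follows that $G_j^Tw_j/j!$ times the monic Legendre polynomial of degree $j$ on $[0,1]$ is admissible in the minimum. This choice minimizes the integral even among all vector polynomials of degree $j$ with that leading coefficient. The monic Legendre polynomial has squared norm $(j!)^4/((2j)!(2j+1)!)$, so
$$\Delta_j=\frac{(j!)^2}{(2j)!\,(2j+1)!}\,G_jG_j^T .$$
Summing the eigenvalues beyond the $r$th gives the stated limit.

For the last claim, put $\eta(n)=\xi(n)-K_r\varepsilon_r(n)$. By (7) in Appendix A and $hW_h\to W$, we have $E|\eta(n)|^2=O(h^{2\kappa+1})$. Hence $w=\sum_{k\ge0}F^k\eta(-k)$ satisfies $E|w|^2=O(h^{2\kappa})$. Now
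$$Y^h(n)-x_r(n)=CF^n\Big(w+\sum_{j=1}^nF^{-j}\eta(j)\Big).$$
The matrices $F^{\pm n}$ are bounded for $0\le nh\le T$, and Doob's inequality completes the proof. ∎

The Euler scheme is known to have order one at grid points for additive noise (see Kloeden and Platen, 1992, for the Brownian case). By Theorems 1 and 2, no $m$-channel scheme has a better long-run order when $r_2>m$. In that case, with $r=m$, relation (4) gives the optimal constant, stability for every $h$, and an autocovariance error $O(h^2)$. Higher orders are obtained exactly at the thresholds $r_2,r_3,\dots$.

### C. Exact relations and the noise dimension

Theorem 1 compares schemes on the probability space of $L$. Fewer channels might suffice if only the law is to be reproduced, and for a Brownian driver $d$ channels are always enough. The next lemma shows why jumps behave differently. For the related case of vectors with independent coordinates, see Dwass and Teicher (1957).

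**Lemma 2.** *Let $Z$ be infinitely divisible in $\mathbb R^k$, with Lévy measure $M$. Suppose that $Z$ has the law of $Z_1+\dots+Z_N$, where the $Z_i$ are independent and $Z_i$ takes values in a linear subspace $E_i$. Then $M$ is carried by $E_1\cup\dots\cup E_N$. The $Z_i$ need not be infinitely divisible.*

*Proof.* See Appendix B. ∎

Let $r_{\min}(h)$ be the least $r$ for which $\Phi(S)Y^h$ has the law of $\Theta(S)\varepsilon$, for some $\Phi$, $\Theta$ and $\varepsilon$ as in (1). The orders are arbitrary. No causality, invertibility or moment condition is imposed on this representation.

**Theorem 3.** *For every $h>0$,*
$$r^J(h)\ \le\ r_{\min}(h)\ \le\ \min\{r(h),\ r^J(h)+d\}.$$
*If $L$ has full jump span, then $r_{\min}(h)=r(h)$, and this number equals $r_*$ for regular $h$.*

*Proof.* See Appendix C. ∎

### D. The inverse relation

Let $x$ be a causal solution of (1) with $r=d$. That is, $\Phi(0)=\Theta(0)=I$ and $\det\Phi(z)\ne0$ for $|z|\le1$. The i.i.d. noise $\varepsilon$ is assumed to be centred with finite variance. Write
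$$\Psi(z)=\Phi(z)^{-1}\Theta(z)=\sum_{k\ge0}\Psi_kz^k .$$
Call $x$ *embeddable* if it has the law of $Y^h$ for some MCARMA process $Y$, of any orders and with a driver of any dimension.

The admissible jump laws will be described by curves. Let $H$ be an invertible operator of spectral radius less than one on a finite-dimensional real space $V$, and fix a complex logarithm $\Lambda$ of $H$. For $\ell\ge0$, define the finite-dimensional space
$$\mathcal C_\ell(H)=\Big\{t\mapsto\operatorname{Re}\sum_{|k|\le\ell}e^{(\Lambda+2\pi ik)t/h}v_k:\ v_k\in V_{\mathbb C}\Big\}.$$

**Lemma 3.** *(i) The union of the spaces $\mathcal C_\ell(H)$ consists of the $V$-valued exponential polynomials $c$ with $c(t+h)=Hc(t)$. These tend to zero at $+\infty$.*

*(ii) For every $\delta>0$ there are $\ell$ and operators $P(t)$ on $V$ such that $P(\cdot)v\in\mathcal C_\ell(H)$ for all $v\in V$ and $\int_0^h\|P(s)-I\|^2ds<\delta$.*

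*Proof.* The identity $c(t+h)=Hc(t)$ says that $e^{-\Lambda t/h}c(t)$ is $h$-periodic, and a periodic exponential polynomial is a trigonometric polynomial. Since $H$ is real, the identity is preserved by taking real parts. This gives (i). For (ii), let $R$ be a Fourier partial sum of $e^{-\Lambda s/h}$ on $[0,h]$ of sufficiently high degree, and put $P(t)=\operatorname{Re}\,(e^{\Lambda t/h}R(t))$. ∎

If $\varepsilon(0)$ is infinitely divisible, let $\Sigma$ be its Gaussian covariance matrix and $\nu$ its Lévy measure. Put $U=\operatorname{range}\Sigma$ and $V=\operatorname{span}\operatorname{supp}\nu$.

**Theorem 4.** *The process $x$ above is embeddable if and only if $\varepsilon(0)$ is infinitely divisible and the following conditions hold.*

*(G) $\Psi(z)U_{\mathbb C}=U_{\mathbb C}$ for all $|z|=1$, and $\Psi(z)\Sigma\to0$ as $z\to\infty$.*

*(J1) $\Psi_1V=V$, and $\Psi_kv=\Psi_1^kv$ for all $v\in V$ and $k\ge0$.*

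*(J2) With $H=\Psi_1|_V$, there are $\ell$ and a measure $\rho$ on $\mathcal C_\ell(H)$ such that*
$$\nu(D)=\int\!\!\int_0^h\mathbf 1_D(c(s))\,ds\,\rho(dc)\quad\text{for all Borel sets }D\subset V\setminus\{0\}. \tag{5}$$

*Suppose that $\varepsilon(0)$ is infinitely divisible and that (G) and (J1) hold. Then an arbitrarily small $L^2$-perturbation of $\varepsilon(0)$, leaving $\Sigma$ and $V$ unchanged, makes the model with the same $\Phi$ and $\Theta$ embeddable.*

*Proof.* See Appendix D. ∎

Condition (J2) parametrizes the admissible Lévy measures and is not a finite test. By the last assertion, it places no further restriction on the coefficients. The two obstructions in (G) have precedents in Brockwell and Brockwell (1999), for unit moving average roots, and in Georgiou and Lindquist (2018, Eq. (14)), for the behaviour at infinity.

If $V=\mathbb R^d$, condition (J1) says that
$$x(n)=\Psi_1x(n-1)+\varepsilon(n),\qquad\det\Psi_1\ne0. \tag{6}$$
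In particular, an embeddable causal univariate ARMA process with non-Gaussian i.i.d. noise is an AR(1) process.

## IV. THE NIG-DRIVEN MCAR PROCESS: A CASE STUDY

We apply the results to the model class used by Eggen (2022) for stratospheric temperature and wind, with the seasonal mean removed and the volatility held constant.

### A. From MCAR to VARMA

Let $m=d$ and $\beta=(0,\dots,0,B_0^T)^T$, with $B_0$ invertible. Let $L$ have independent centred normal inverse Gaussian (NIG) components, so that it has full jump span. For $j<p$, the first nonzero block of $A^jB$ is block $p-j$, and this block is invertible. Thus $r_j=jd$ for $j\le p$, and $r_*=pd$.

For $d=2$ and $p=4$, Theorems 1 and 2 give the following.

| Noise channels $r$ | 2, 3 | 4, 5 | 6, 7 | 8 |
|---|---|---|---|---|
| Optimal root mean square error | $\asymp h$ | $\asymp h^2$ | $\asymp h^3$ | $0$ |
| Autocovariance error of (4) | $O(h^2)$ | $O(h^4)$ | $O(h^6)$ | $0$ |

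For regular $h$, each entry is attained by a VARMA$(4,3)$ model. By Theorem 3, no VARMA model of any order with at most seven i.i.d. noise channels then has the law of the sampled process. With a Brownian driver, two channels would suffice.

### B. From VAR to MCARMA

Consider a causal VAR$(p)$ process with $p\ge2$ and nonzero last coefficient. Let its noise be an invertible linear image of $d$ independent centred NIG variables. Then $V=\mathbb R^d$ and (6) fails. The process is therefore not a sampled MCARMA process of any order, at any step.

Now replace the noise by a nonsingular Gaussian one. If the last coefficient is invertible, then $\Psi=\Phi^{-1}$ satisfies (G), and the process is embeddable.

The VAR(4) coefficients reported by Eggen (2022) are causal and have an invertible last matrix, so both conclusions apply. An MCARMA process can reproduce all autocovariances of this constant-volatility model exactly, but it cannot reproduce its law under NIG noise.

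## V. CONCLUSIONS

The Euler transformation relation has been replaced by an optimal relation for each noise dimension, with an exact error formula and sharp rates. Under full jump span, the exact member of this family has the least possible noise dimension, even among representations in law. Theorem 4 characterizes when a causal VARMA model with $d$-dimensional i.i.d. noise of finite variance can be carried back to continuous time.

Two questions remain. The quantitative lower bound is proved for martingale difference schemes, and we do not know the optimal rate under arbitrary couplings. Without full jump span, Theorem 3 determines $r_{\min}(h)$ only to within $d$.

## APPENDIX A: PROOF OF THEOREM 1

The vectors $\varepsilon_r(n)$ are a fixed linear function of the i.i.d. vectors $\xi(n)$. Their covariance is the identity by the choice of the $u_i$. Lemma 1 gives the rest of (i).

Since $K_r=\operatorname{Cov}(\xi(n),\varepsilon_r(n))$, the residual $\eta(n)=\xi(n)-K_r\varepsilon_r(n)$ is uncorrelated with the whole sequence $\varepsilon_r$. Further, $W_h^{1/2}K_r\varepsilon_r(n)=\sum_{i\le r}u_iu_i^TW_h^{1/2}\xi(n)$. By (2),
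$$E|Y^h(n)-x_r(n)|^2=\sum_{k\ge0}E|CF^k\eta(0)|^2=E|W_h^{1/2}\eta(0)|^2=\sum_{i>r}\lambda_i. \tag{7}$$
The processes $x_r$ and $Y^h-x_r$ are uncorrelated at all lags. The difference between the autocovariances of $Y^h$ and $x_r$ is therefore the autocovariance of $Y^h-x_r$. The Cauchy–Schwarz inequality bounds it by (7). This proves (ii).

For (iii), martingale differences at distinct times are orthogonal to each other and to $\mathcal G_0$-measurable variables. Hence
$$E|Y^h(n)-\tilde x(n)|^2\ge\sum_{j=1}^nE\big|CF^{n-j}\xi(j)-\Psi_{n,j}\tilde\varepsilon(j)\big|^2 .$$
Fix $\ell$, sum over $n\le N$, and keep the terms with $j\le N-\ell$ and $0\le n-j\le\ell$.

For each such $j$, the stacked vector $(\Psi_{j+k,j}\tilde\varepsilon(j))_{k=0}^\ell$ lies in a deterministic subspace of dimension at most $r$. Let $\Pi$ be the orthogonal projection onto this subspace, and let $\Gamma_\ell$ be the covariance of $(CF^k\xi(j))_{k=0}^\ell$. The contribution of $j$ is at least $\operatorname{tr}\Gamma_\ell-\operatorname{tr}(\Pi\Gamma_\ell)$. By Fan (1949), $\operatorname{tr}(\Pi\Gamma_\ell)$ is at most the sum of the $r$ largest eigenvalues of $\Gamma_\ell$. The lower limit in (iii) is thus at least the sum of the remaining eigenvalues.

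The nonzero eigenvalues of $\Gamma_\ell$ are those of
$$Q_h^{1/2}\sum_{k\le\ell}(CF^k)^TCF^k\,Q_h^{1/2}.$$
The eigenvalues of this matrix converge to the $\lambda_i$ as $\ell\to\infty$, which proves (iii). ∎

## APPENDIX B: PROOF OF LEMMA 2

The characteristic function of $Z$ has no zeros, so neither have those of the $Z_i$. Put $a_i(u)=-\log|Ee^{i\langle u,Z_i\rangle}|$. The Lévy–Khintchine formula gives
$$\sum_{i=1}^Na_i(u)=\tfrac12u^T\Sigma_Zu+\int(1-\cos\langle u,y\rangle)\,M(dy), \tag{8}$$
where $\Sigma_Z$ is the Gaussian covariance of $Z$.

The operators $\partial_vf(u)=f(u)-\frac12f(u+v)-\frac12f(u-v)$ commute. If $v\perp E_i$, then $\partial_va_i=0$. The operator $\partial_v^2$ annihilates polynomials of degree at most two, and $\partial_v$ multiplies $\cos\langle u,y\rangle$ by $1-\cos\langle v,y\rangle$. Choose $v_i\in E_i^\perp$, apply $\prod_i\partial_{v_i}^2$ to (8), and set $u=0$. This yields
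$$\int\prod_{i=1}^N(1-\cos\langle v_i,y\rangle)^2\,M(dy)=0 .$$
For $M$-almost every $y$, the integrand vanishes on a countable dense set of tuples $(v_i)$, and hence on all tuples. If $y$ lies in no $E_i$, we can choose $v_i\in E_i^\perp$ with $\langle v_i,y\rangle=\pi$ for every $i$, and then the integrand is positive. Such $y$ therefore form an $M$-null set. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Upper bounds.* Theorem 1 gives $r_{\min}(h)\le r(h)$. For the second bound, split $Y$ into its independent jump and Gaussian parts, and apply the scalar filter $\det(I-SF)$ to their samples. By Theorem 1 applied to the jump part, the first becomes a finite moving average with $r^J(h)$ i.i.d. channels. The second becomes a finitely dependent Gaussian sequence. By the Fejér–Riesz theorem, it has the law of a finite moving average with $d$ i.i.d. channels.

*Lower bound.* Suppose that $\Phi(S)Y^h$ has the law of $\Theta(S)\varepsilon$, where $\Theta(z)=\sum_{k=0}^q\Theta_kz^k$ has $r$ columns. Let $E_0$ be the space of sequences $(\Theta_kv)_k$ with $v\in\mathbb R^r$, extended by zero outside $[0,q]$. Put $E_i=S^iE_0$ and $b(w)=\Phi(S)o(w)$. The proof has three stages.

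1. *Almost every jump response lies in some $E_i$.* On a window $[-\ell,\ell]$, the sequence $\Theta(S)\varepsilon$ is a finite sum of independent vectors lying in the restrictions of the $E_i$. Apply Lemma 2 and use the term $j=0$ in (3). For almost every $(s,u)$ and every $\ell$, the sequence $y=b(e^{As}\beta u)$ agrees on $[-\ell,\ell]$ with an element of some $E_i$.

   If $y_n\ne0$ and $\ell\ge|n|$, this forces $n-q\le i\le n$. A single $i$ therefore works for arbitrarily large $\ell$. Since the elements of $E_i$ are supported in $[i,i+q]$, it follows that $y\in E_i$. The case $y=0$ is trivial.

2. *The index does not depend on the time of the jump.* By Fubini's theorem, there is a set $\mathcal U\subset\operatorname{supp}\nu_L$ of full $\nu_L$-measure with the following property. For each $u\in\mathcal U$ there is an index $i(u)$ such that $e^{As}\beta u$ lies in the linear subspace $b^{-1}(E_{i(u)})$ for a set of $s$ of positive measure. By analyticity, this subspace contains every $A^k\beta u$. Define
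$$\mathcal T_i=\operatorname{span}\{A^k\beta u:\ k\ge0,\ u\in\mathcal U,\ i(u)=i\}.$$
   Then $b(\mathcal T_i)\subset E_i$. The space $\mathcal T_i$ is $A$-invariant, so $F\mathcal T_i=\mathcal T_i$. Since $\mathcal U$ is dense in $\operatorname{supp}\nu_L$, we also have $\sum_i\mathcal T_i=\mathcal R^J$.

3. *Dimension count.* Let $\mathcal D$ be the algebraic sum of the spaces $S^{-i}o(\mathcal T_i)$. Then $\Phi(S)\mathcal D\subset E_0$. The elements of $\mathcal D$ vanish far to the left and may be viewed as formal Laurent series. Since $\det\Phi\not\equiv0$, the map $\Phi(S)$ is injective on them. Hence $\dim\mathcal D\le r$.

   Now work modulo finitely supported sequences. There $S^{-i}o(w)$ equals $o(F^iw)$, so $\mathcal D$ and $o(\mathcal R^J)$ have the same image. The quotient map is injective on $o(\mathbb R^{pd})$. Indeed, $F^{-1}$ is a polynomial in $F$, so $CF^kw=0$ for all large $k$ implies $o(w)=0$. Consequently $r^J(h)\le\dim\mathcal D\le r$.

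Under full jump span, $r^J(h)=r(h)$, and the bounds coincide. ∎

## APPENDIX D: PROOF OF THEOREM 4

Spectral densities are written as functions of $z=e^{-i\omega}$, without the factor $1/2\pi$. In stages 1–3, assume that $x$ has the law of $Y^h$.

1. *The noise is infinitely divisible.* Since $\Psi(0)=I$, the matrix $\Psi(z)$ is invertible almost everywhere on the unit circle. Its inverse is square integrable against the spectral density $\Psi\operatorname{Cov}(\varepsilon(0))\Psi^*$ of $x$. Hence $\varepsilon(0)$ is an $L^2$-limit of linear functions of finitely many $x(n)$. These are infinitely divisible, and so is their limit. By uniqueness in the Lévy–Khintchine formula, the finite-dimensional marginals of $x$ and $Y^h$ have the same Gaussian parts and the same Lévy measures.

2. *Necessity of (G).* Let $Q^G$ be the Gaussian covariance of $\xi(0)$. Its range $\mathcal R^G$ is the range of a controllability Gramian and is therefore $A$-invariant. Equality of the Gaussian parts gives the identity of rational functions
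$$\Psi(z)\Sigma\Psi(1/z)^T=C(I-zF)^{-1}Q^G(I-z^{-1}F^T)^{-1}C^T .$$
   As $z\to\infty$, the right side tends to zero because $F$ is invertible, while $\Psi(1/z)\to I$. Thus $\Psi(z)\Sigma\to0$.

   Comparing ranges on $|z|=1$ gives
$$\Psi(z)U_{\mathbb C}=C(I-zF)^{-1}\mathcal R^G_{\mathbb C}=C\mathcal R^G_{\mathbb C}.$$
   In particular, $\dim C\mathcal R^G\le\dim U$. By analyticity, $\Psi(z)U\subset C\mathcal R^G_{\mathbb C}$ throughout the unit disc. Taking $z=0$ gives $U=C\mathcal R^G$, and (G) follows.

3. *Necessity of (J1) and (J2).* Put $\Psi_k=0$ for $k<0$. Let $M_x$ be the image of counting measure $\times\ \nu$ under $(j,v)\mapsto S^j(\Psi_kv)_k$. On each set $\{y:|y_0|>\delta\}$, the measures $M_x$ and $M_Y$ are finite and agree on cylinder sets. They therefore agree on $\{y_0\ne0\}$, and in particular on
$$\Omega_0=\{y:\ y_0\ne0,\ y_n=0\text{ for all }n<0\}.$$
   Only $j=0$ contributes to $M_x$ on $\Omega_0$, since $\Psi_0=I$. The same holds for $M_Y$, because for each $u$ the analytic function $g(\cdot)u$ is either identically zero or nonzero almost everywhere.

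   Comparing the two measures shows that $\nu$ is the image of $ds\,\nu_L(du)$ on $[0,h]\times\mathbb R^m$ under $(s,u)\mapsto g(s)u$, with the origin removed. It also shows that, for almost every $(s,u)$,
$$g(s+kh)u=\Psi_k\,g(s)u,\qquad k\ge0. \tag{9}$$
   By continuity and analyticity, (9) holds for all $s\in\mathbb R$ and $u\in\operatorname{supp}\nu_L$, and $V$ is the span of all these $g(s)u$. Translation by $h$ is a bijection of $\mathbb R$, so (9) gives $\Psi_1V=V$. Iterating the case $k=1$ gives $\Psi_k=\Psi_1^k$ on $V$. This is (J1).

   Since $\Psi_k\to0$, condition (J1) implies that $H$ has spectral radius less than one. The curves $g(\cdot)u$, $u\in\operatorname{supp}\nu_L$, span a finite-dimensional space. By Lemma 3(i), they lie in a single $\mathcal C_\ell(H)$. Then (J2) holds with $\rho$ the image of $\nu_L$ under $u\mapsto g(\cdot)u$.

For sufficiency, the independent jump and Gaussian parts of $x$ can be embedded separately, since independent MCARMA processes may be added.

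4. *Embedding the jump part.* The expression $(\int_0^h|c(s)|^2ds)^{1/2}$ is a norm on $\mathcal C_\ell(H)$. By (5), $\rho$ has finite second moment. Remove any mass at zero, and let $L$ be the centred pure jump Lévy process in $\mathcal C_\ell(H)$ with Lévy measure $\rho$. By Lemma 3(i) and Section II A, the evaluation maps $g(t)c=c(t)$ form an MCARMA kernel. Since $g(t+h)=Hg(t)$, the samples of the resulting process are
$$\sum_{k\ge0}H^k\varepsilon'(n-k),\qquad\varepsilon'(n)=\int_{(n-1)h}^{nh}g(nh-s)\,dL(s).$$
   The $\varepsilon'(n)$ are i.i.d., centred and without Gaussian part, and their Lévy measure is $\nu$. By (J1), this sequence has the law of the jump part of $x$.

5. *Embedding the Gaussian part.* Assume $U\ne\{0\}$. By (G), $\Psi(z)$ restricts to a rational operator function $\Psi_U(z)$ on $U_{\mathbb C}$. We work in an orthonormal basis of $U$, where $\Sigma>0$. Let $\varphi$ be the least common denominator of the entries of $\Psi_U$, with $\varphi(0)=1$, and let $k_0$ be its degree. It has no zeros in $|z|\le1$. Since $\Psi_U$ vanishes at infinity, $\varphi\Psi_U$ is a polynomial of degree less than $k_0$.

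   Let $\mathcal S$ be the finite-dimensional space of real Laurent polynomials $N(z)=\sum_{|j|<k_0}N_jz^j$ with $N_{-j}=N_j^T$. Let $\mathcal S_+$ be the open subset of those that are positive definite on the unit circle. Let $\mathcal K$ consist of the $N\in\mathcal S$ for which $N/|\varphi|^2$ is the spectral density of a sampled Gaussian MCARMA process in $U$. Scaling and independent sums show that $\mathcal K$ is convex. By (G), the spectral density to be embedded has its numerator in $\mathcal S_+$. It therefore suffices to prove $\mathcal S_+\subset\mathcal K$.

   Let $\mathcal X$ be the space of $U$-valued sequences $(y_k)_{k\ge0}$ for which $\varphi(z)\sum_ky_kz^k$ is a polynomial of degree less than $k_0$. The left shift $H_0$ acts on $\mathcal X$, and its eigenvalues are the reciprocals of the zeros of $\varphi$. So $H_0$ is invertible, with spectral radius less than one. Writing $\pi_0y=y_0$, we have $\pi_0(I-zH_0)^{-1}y=\sum_ky_kz^k$.

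   Given $N\in\mathcal S_+$, write $N(z)=R(z)R(1/z)^T$ with $R$ real and $\deg R<k_0$. Let $\Gamma:U\to\mathcal X$ send $w$ to the Taylor coefficients of $R(z)w/\varphi(z)$. Take $P$ from Lemma 3(ii) for $H_0$, and drive the kernel $h^{-1/2}\pi_0P(t)\Gamma$ by a standard Brownian motion. The sampled process has spectral density $N_\delta/|\varphi|^2$, where
$$N_\delta(z)=\frac1h\int_0^hR_s(z)R_s(1/z)^Tds,\qquad R_s(z)=\varphi(z)\pi_0(I-zH_0)^{-1}P(s)\Gamma .$$
   Each $R_s$ is a polynomial of degree less than $k_0$, so $N_\delta\in\mathcal K$. As $\delta\to0$, the coefficients of $R_s$ converge in $L^2(0,h)$ to those of $R$. Hence $N_\delta\to N$, and $\mathcal S_+\subset\overline{\mathcal K}$.

   A convex set in a finite-dimensional space has the same interior as its closure (Rockafellar, 1970, Theorem 6.3). Since $\mathcal S_+$ is open, $\mathcal S_+\subset\mathcal K$.

6. *The perturbation statement.* Write the jump part of $\varepsilon(0)$ as $L(h)$, where $L$ is a centred pure jump Lévy process in $V$ with Lévy measure $\nu/h$. Take $P$ from Lemma 3(ii) for $H$, and replace $L(h)$ by $\int_0^hP(s)\,dL(s)$. By the Itô isometry, the mean square change is at most $\delta\,E|L(1)|^2$. The new Lévy measure has the form (5), with $\rho$ the image of $\nu/h$ under $v\mapsto P(\cdot)v$. For small $\delta$, the new jump covariance is still positive definite on $V$, so the span of the jumps is unchanged. All three conditions now hold. ∎

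## References

Benth, F. E., Šaltytė Benth, J., and Koekebakker, S. (2008). *Stochastic Modelling of Electricity and Related Markets*. World Scientific.

Brockwell, A. E., and Brockwell, P. J. (1999). A class of non-embeddable ARMA processes. *J. Time Ser. Anal.* 20, 483–486.

Brockwell, P. J., and Lindner, A. (2019). Sampling, embedding and inference for CARMA processes. *J. Time Ser. Anal.* 40, 163–181.

Chambers, M. J., and Thornton, M. A. (2012). Discrete time representation of continuous time ARMA processes. *Econometric Theory* 28, 219–238.

Chan, K. S., and Tong, H. (1987). A note on embedding a discrete parameter ARMA model in a continuous parameter ARMA model. *J. Time Ser. Anal.* 8, 277–281.

Clark, J. M. C., and Cameron, R. J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. *Lecture Notes in Control and Inform. Sci.* 25, 162–171.

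Dwass, M., and Teicher, H. (1957). On infinitely divisible random vectors. *Ann. Math. Statist.* 28, 461–470.

Eggen, M. D. (2022). The multivariate ARMA/CARMA transformation relation. arXiv:2205.05080.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35, 652–655.

Fasen-Hartmann, V., and Scholz, M. (2021). Factorization and discrete-time representation of multivariate CARMA processes. arXiv:2102.11681.

Foster, J., Lyons, T., and Oberhauser, H. (2020). An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.* 58, 1393–1421.

Georgiou, T. T., and Lindquist, A. (2018). Dynamic relations in sampled processes. arXiv:1805.02078.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley.

Huzii, M. (2007). Embedding a Gaussian discrete-time autoregressive moving average process in a Gaussian continuous-time autoregressive moving average process. *J. Time Ser. Anal.* 28, 498–520.

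Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kloeden, P. E., and Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.

Marquardt, T., and Stelzer, R. (2007). Multivariate CARMA processes. *Stochastic Process. Appl.* 117, 96–120.

Moore, B. C. (1981). Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26, 17–32.

Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 351–362.

Rajput, B. S., and Rosiński, J. (1989). Spectral representations of infinitely divisible processes. *Probab. Theory Related Fields* 82, 451–487.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sato, K., and Yamazato, M. (1984). Operator-selfdecomposable distributions as limit distributions of processes of Ornstein–Uhlenbeck type. *Stochastic Process. Appl.* 17, 73–100.

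Schlemm, E., and Stelzer, R. (2012). Multivariate CARMA processes, continuous-time state space models and complete regularity of the innovations of the sampled processes. *Bernoulli* 18, 46–63.

Seidman, T. I. (1988). How violent are fast controls? *Math. Control Signals Systems* 1, 89–95.

Wolfe, S. J. (1982). On a continuous analogue of the stochastic difference equation $X_n=\rho X_{n-1}+B_n$. *Stochastic Process. Appl.* 12, 301–312.
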